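# Rates of convergence for subsampling distributions: a second-moment proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bertail, Bouchouia, Jelassi, Tressou and Zetlaoui (2023) state that a subsampling distribution built on $b$ out of $n$ observations approximates the true distribution at the rate $\sqrt{b/n}+b^{-\beta}$, where $\beta$ is the Berry–Esseen exponent of the statistic. We give a short, self-contained proof in the supremum norm. Its main step is to expand a square, and it uses no exponential inequality, martingale or symmetrization. The same computation covers the Monte-Carlo version and confidence intervals with an estimated rate. Some accompanying bounds in that paper cannot hold in the generality announced. For these we give counterexamples and prove corrected statements.

**KEYWORDS**

Subsampling, Rate of convergence, Maximal inequality, Monte-Carlo approximation, Estimated rates

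## 1. Introduction

Subsampling estimates the law of a statistic by recomputing it on small subsets of the data. Politis and Romano (1994) proved its consistency, and Bertail et al. (1999) allowed the normalization to be estimated. Bertail et al. (2023), hereafter BBJTZ, quantify the error in their Theorem 1 and pass to estimated normalizations in their Theorem 2.

The proof in BBJTZ applies Hoeffding's exponential inequality for U-statistics several times and balances it against an exponential bound for the centering. It controls the error at one point at a time. The shortest route we know to a bound on the supremum is that of Romano and Shaikh (2012); see also Guo and Shah (2023, Lemma C.1). It averages over disjoint blocks, as in Hoeffding (1963), and leaves the real work to the inequality of Dvoretzky et al. (1956) and Massart (1990). Reeve (2024) proves that inequality with an exponential martingale, Doob's inequality and a saddle-point argument, and Le Boudec (2026) gives a further simplification.

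In this note we keep the blocks and replace all the concentration theory by one second-moment computation, Lemma 1. The main theorem then needs only the inequalities of Jensen and Markov. The bound in Lemma 1 is a weak consequence of the Dvoretzky–Kiefer–Wolfowitz inequality and is not new. Neither is the idea of squaring a recursion for a maximum. Kingman (1962) applied it to the recursion of Lindley (1952), and Newman and Wright (1981) and Matuła (1992) applied it to positively and negatively associated sums. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), but we need only one covariance inequality, which follows by deleting one observation. Our contribution is the resulting proof, together with the corrections to BBJTZ.

Section 2 states the main theorem and Section 3 treats estimated rates. Section 4 shows that our departures from the statements of BBJTZ are forced. The proofs are in the Appendix.

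## 2. Subsampling with a known rate

### 2.1. Definition

Let $\underline X_n=(X_1,\dots,X_n)$ be i.i.d., let $T_n$ be a real statistic estimating $\theta$ at a rate $\tau_n>0$, and put $K_n(x)=\Pr\{\tau_n(T_n-\theta)\le x\}$. The subsampling size is $b=b_n$. We number the assumptions as in BBJTZ:

$$K_n\text{ converges weakly to a non-degenerate distribution function }K,\tag{A1}$$

$$b\to\infty,\qquad b/n\to0,\tag{A2}$$

$$\tau_b/\tau_n\to0.\tag{A3}$$

For $A\subset\{1,\dots,n\}$ of size $b$, let $T_A$ be the statistic computed from $(X_i)_{i\in A}$, with the indices in increasing order. Given a centering $\hat\theta_n$, the subsampling distribution is

$$G_n(x)=\binom nb^{-1}\sum_{|A|=b}1\{\tau_b(T_A-\hat\theta_n)\le x\}.$$

BBJTZ denote it by $K_{b_n}(x\mid\underline X_n,\tau_\cdot)$. Its Monte-Carlo version $G_n^{(B)}$ is the average over $B$ uniformly drawn subsets, independent of each other and of the data. The centering may depend on both the data and these draws. We write

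$$s_n=\tau_b(\hat\theta_n-\theta),\qquad r_n=\sqrt{b/n},\qquad \|f\|_J=\sup_{x\in J}|f(x)|,\qquad \|f\|=\|f\|_{\mathbb R}.$$

### 2.2. Rate of convergence of the subsampling distribution

The remaining assumptions involve positive constants $C_1,C_2,\eta_0,\beta,L$:

$$\Pr(|s_n|>\eta)\le C_1\exp(-C_2\eta^2n/b)\quad\text{for }0<\eta\le\eta_0,\tag{A4}$$

$$\|K_n-K\|=O(n^{-\beta}),\tag{A5}$$

$$K\text{ is }L\text{-Lipschitz on a neighborhood of each of its continuity points.}\tag{A6}$$

BBJTZ introduce A4 "for some $\eta$", but their proof uses it for all small $\eta$, as written here. Taking for $\eta$ a large multiple of $r_n$ gives

$$s_n=O_P(r_n).\tag{1}$$

This is our only use of A4, and A3 is never used.

Let $J$ be a compact interval inside an open interval on which $K$ is $L$-Lipschitz. Every continuity point has such a neighborhood. If $K$ is continuous, it is $L$-Lipschitz on the whole line, and we also allow $J=\mathbb R$. Set

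$$\delta_n=r_n+b^{-\beta},\qquad \rho_n=\|K_b(\cdot+s_n)-K_b\|_J .$$

**Theorem 1.** *Assume A1–A6, where A4 may be weakened to (1).*

*(i) We have*

$$\|G_n-K\|_J=O_P(\delta_n),\qquad \|G_n-K_n\|_J=O_P(\delta_n).$$

*Both bounds hold for $G_n^{(B)}$ if $n/b=O(B)$.*

*(ii) We have $\rho_n=O_P(\delta_n)$ and*

$$\|G_n-K_b\|_J=\rho_n+O_P(r_n),\qquad \|G_n^{(B)}-K_b\|_J=\rho_n+O_P(r_n+B^{-1/2}).$$

**Remark** (On the term $\rho_n$). Part (i) is the rate announced in Theorem 1 of BBJTZ. The first two displays of that theorem are the displays of (ii) without $\rho_n$, and in that form they are false (section 4.1). Since (ii) gives equalities, it determines when they are true: exactly when $\rho_n$ is at most of the order of the remainder.

In particular, *their whole theorem holds as printed if $b^{-\beta}=O(r_n)$*. This covers the optimal size $b\asymp n^{1/(1+2\beta)}$ and all larger sizes. It also holds for every size if the $K_b$ have a common Lipschitz constant, by (1).

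The uniformity in $x$, the overlap between subsamples and the Monte-Carlo error are all handled by the following lemma.

**Lemma 1.** *Let $F_k$ be the empirical distribution function of i.i.d. real variables $Z_1,\dots,Z_k$ with an arbitrary distribution function $F$. Then $E\|F_k-F\|^2\le 2/k$.*

## 3. Subsampling with an estimated rate

### 3.1. Confidence intervals

Suppose that $\tau_n=n^\alpha$, $\alpha>0$, is estimated by $\hat\tau_n=n^{\hat\alpha}$. Let $\hat G_n$ be $G_n$ with $\hat\tau_b$ in place of $\tau_b$, and let $c_n(t)=\inf\{x:\hat G_n(x)\ge t\}$. Define

$$\hat K_n(x)=\Pr\{\hat\tau_n(T_n-\theta)\le x\},\qquad \Delta_n=\|\hat G_n-\hat K_n\|.$$

The effect of an error in $\hat\alpha$ is measured by

$$\omega(u)=\sup_{x\in\mathbb R,\ |v|\le u}|K(e^vx)-K(x)|,\qquad \pi_n(u)=\Pr(|\hat\alpha-\alpha|\log n>u).$$

**Theorem 2.** *Assume A1 with $K$ continuous, A2, and $s_n=o_P(1)$.*

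*(i) If $\hat\alpha-\alpha=o_P(1/\log n)$, then $\Delta_n=o_P(1)$ and, for $0<\gamma<1$,*

$$\Pr\{\hat\tau_n(T_n-\theta)\ge c_n(1-\gamma)\}\to\gamma .$$

*The same limit holds with $>$ in place of $\ge$.*

*(ii) Assume also (1), A5 and A6. Then, for any numbers $u_n>0$,*

$$\Delta_n=O_P\big(\delta_n+\omega(u_n)+\pi_n(u_n)\big).$$

*If $\hat\alpha-\alpha=O_P(\delta_n)$, then $\|\hat G_n-K_n\|_J=O_P(\delta_n\log n)$ for every bounded interval $J$.*

**Remark.** The condition $s_n=o_P(1)$ is a standing assumption in BBJTZ, so (i) is the consistency and coverage statement of their Theorem 2. Their rate is printed as $\Delta_n=O_P(\delta_n^{-1}\log n)$, which holds trivially because $\Delta_n\le1$. The evident intention is that $\hat\alpha-\alpha=O_P(\delta_n)$ implies $\Delta_n=O_P(\delta_n\log n)$, and this is false in general (section 4.2). By (ii) with $u_n=C\delta_n\log n$, it is true if $xK'(x)$ is essentially bounded, so that $\omega(u)=O(u)$, and $\Pr(|\hat\alpha-\alpha|>C\delta_n)=O(\delta_n\log n)$ for some $C>0$.

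### 3.2. Centering by the mean of the subsamples

Because (1) suffices, the centering recommended by BBJTZ can be justified by a variance bound. This bound is classical; see Bühlmann and Yu (2002).

**Proposition 1.** *Suppose that $ET_b=\theta$ and $\operatorname{Var}(\tau_bT_b)\le C$. Let $\hat\theta_n$ be the mean of the $T_A$ over all subsets, or over $B\ge n/b$ Monte-Carlo subsets. Then $Es_n^2\le3Cr_n^2$, so (1) holds.*

This is the rate assertion of Theorem 3 of BBJTZ, without their boundedness assumption. We neither prove nor need their further assertion that this centering satisfies A4.

## 4. Some counterexamples

Below, $\Phi$ is the standard normal distribution function and $\bar X_n$ is the sample mean.

### 4.1. The term $\rho_n$ cannot be dropped

Let the $X_i$ be fair random signs. Take $T_n=\hat\theta_n=\bar X_n$, $\theta=0$, $\tau_n=\sqrt n$ and $b=2\lfloor n^{1/4}\rfloor$. Then A1–A6 hold with $K=\Phi$ and $\beta=1/2$. Indeed, A4 is Hoeffding's bound $\Pr(|\bar X_n|>t)\le2e^{-nt^2/2}$, and A5 is the Berry–Esseen theorem.

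The event $\{s_n<0\}$ has probability tending to $1/2$. On it, the atom of $K_b$ at $0$ gives

$$K_b(0)-K_b(s_n)\ge2^{-b}\binom b{b/2}\asymp n^{-1/8}.$$

By (3) in the Appendix, $G_n(0)=K_b(s_n)+O_P(r_n)$, and here $r_n\asymp n^{-3/8}$. Hence $G_n(0)-K_b(0)$ is not $O_P(r_n)$. The same is true of $G_n^{(B)}$ for $B\ge n/b$.

### 4.2. The terms $\pi_n$ and $\omega$ cannot be dropped

Let the $X_i$ be standard normal and let $K$ have a bounded, positive, continuous density. Take

$$T_n=n^{-1/2}K^{-1}\big(\Phi(\sqrt n\,\bar X_n)\big),\qquad \hat\theta_n=\theta=0,\qquad \alpha=\beta=1/2,\qquad b=\lfloor\sqrt n\rfloor.$$

Then $K_n=K$, A1–A6 hold, and $\delta_n\asymp n^{-1/4}$. In both of the following cases $\hat\alpha-\alpha=O_P(\delta_n)$, yet $\Delta_n/(\delta_n\log n)\to\infty$ in probability.

First, let $K=\Phi$ and $\hat\alpha=1/2+1_{H_n}$, where $H_n$ is an event of probability $1/\log n$ determined by $X_1-X_2$. Theorem 1 gives $\hat G_n(1)=\Phi(1)+O_P(\delta_n)$. But $H_n$ is independent of $\bar X_n$, so

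$$\hat K_n(1)=\Phi(1)-\frac{\Phi(1)-\Phi(1/n)}{\log n}.$$

Second, let $\hat\alpha=1/2+\delta_n$ and choose $K$ with $yK'(y)$ unbounded. For fixed $y$, evaluating at $x=n^{\delta_n}y$ gives

$$\Delta_n\ge\big|K\big((n/b)^{\delta_n}y\big)-K(y)\big|-O_P(\delta_n)=\big(\tfrac12|yK'(y)|+o_P(1)\big)\,\delta_n\log n,$$

and $|yK'(y)|$ can be taken arbitrarily large.

## Appendix A. Proofs

Sections A.1 and A.2 contain the entire proof of the main theorem.

### A.1. Proof of Lemma 1 from section 2.2

Let $I_1,\dots,I_m$ be disjoint intervals, listed in any order. Put $p_j=\Pr(Z_1\in I_j)$ and $\xi_j=\sum_{i=1}^k(1\{Z_i\in I_j\}-p_j)$. The variables

$$W_j=\max_{0\le l\le j}(\xi_{l+1}+\dots+\xi_j),$$

where an empty sum is $0$, satisfy $W_0=0$ and $W_j=\max(0,W_{j-1}+\xi_j)$.

Fix $i$ and $j$, and let $W'$ be $W_{j-1}$ with every indicator involving $Z_i$ replaced by $0$. Then $W'$ is independent of $Z_i$, and $W'\le W_{j-1}$, with equality when $Z_i\in I_j$. Therefore

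$$E\big[W_{j-1}1\{Z_i\in I_j\}\big]=p_j\,EW'\le p_j\,EW_{j-1}.$$

Summing over $i$ gives $E[W_{j-1}\xi_j]\le0$. Since $E\xi_j^2\le kp_j$, we get

$$EW_j^2\le E(W_{j-1}+\xi_j)^2\le EW_{j-1}^2+kp_j,\qquad\text{and so}\qquad EW_m^2\le k.$$

Now cut the line at the points of a finite set $S$, giving each cut point to the interval on its left. If the intervals are listed from right to left, then $W_m\ge k(F_k-F)(x)$ for all $x\in S$. If they are listed from left to right, then $W_m\ge k(F-F_k)(x)$ for all $x\in S$. Hence $E\max_S|F_k-F|^2\le2/k$. Let $S$ increase to $\mathbb Q$, and conclude by monotone convergence and right-continuity. ∎

### A.2. Proof of Theorem 1 from section 2.2

Put $Z_A=\tau_b(T_A-\theta)$. Let $V$ and $V^{(B)}$ be the empirical distribution functions of the $Z_A$ over all subsets and over the Monte-Carlo subsets.

Independently of the data, permute the indices uniformly at random and cut off $k=\lfloor n/b\rfloor\ge n/(2b)$ disjoint blocks $A_1,\dots,A_k$ of size $b$. Let $F_k$ be the empirical distribution function of $Z_{A_1},\dots,Z_{A_k}$. Given the blocks, these variables are i.i.d. with law $K_b$. Given the data, each block is a uniform subset, so $V=E[F_k\mid\underline X_n]$. Also, given the data, $V^{(B)}$ is the empirical distribution function of $B$ independent draws from $V$. Jensen's inequality and Lemma 1 therefore give

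$$E\|V-K_b\|^2\le E\|F_k-K_b\|^2\le 4r_n^2,\qquad E\|V^{(B)}-V\|^2\le 2/B.\tag{2}$$

We have $G_n=V(\cdot+s_n)$ and $G_n^{(B)}=V^{(B)}(\cdot+s_n)$. A translation, even a random one, preserves $\|\cdot\|$. So (2) and Markov's inequality yield, for any centering,

$$\|G_n-K_b(\cdot+s_n)\|=O_P(r_n),\qquad \|G_n^{(B)}-G_n\|=O_P(B^{-1/2}).\tag{3}$$

The two equalities in (ii) follow by the triangle inequality.

By (1), A2 and A6, with probability tending to one,

$$\|K_b(\cdot+s_n)-K\|_J\le\|K_b-K\|+L|s_n|.$$

The right side is $O_P(\delta_n)$ by A5 and (1). By A5 again, $K$ may be replaced on the left by $K_b$ or $K_n$ at a cost $O(b^{-\beta})$. The case of $K_b$ says that $\rho_n=O_P(\delta_n)$. The cases of $K$ and $K_n$, combined with (3), give (i), since $B^{-1/2}=O(r_n)$ when $n/b=O(B)$. ∎

### A.3. Proof of Theorem 2 from section 3.1

Fix $u>0$ and let $H=\{|\hat\alpha-\alpha|\log n>u\}$. Since $\hat G_n(x)=G_n(b^{\alpha-\hat\alpha}x)$,

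$$|\hat G_n(x)-K(x)|\le\|G_n-K\|+|K(b^{\alpha-\hat\alpha}x)-K(x)|\le\|G_n-K\|+\omega(u)+1_H.\tag{4}$$

Similarly, $\hat K_n(x)=\Pr\{\tau_n(T_n-\theta)\le n^{\alpha-\hat\alpha}x\}$, and outside $H$ the threshold lies between $e^{-u}x$ and $e^ux$. Hence

$$\|\hat K_n-K\|\le\|K_n-K\|+\omega(u)+\pi_n(u).\tag{5}$$

*Part (i).* Weak convergence to a continuous distribution function is uniform (Pólya's theorem), so $\|K_n-K\|\to0$. As $K$ is uniformly continuous and $s_n=o_P(1)$, (3) gives $\|G_n-K\|=o_P(1)$. The functions $t\mapsto K(\pm e^t)$ are continuous, bounded and monotone, hence uniformly continuous, so $\omega(u)\to0$ as $u\to0$. Letting $n\to\infty$ and then $u\to0$ in (4) and (5), we get $\|\hat G_n-K\|=o_P(1)$ and $\|\hat K_n-K\|\to0$. Thus $\Delta_n=o_P(1)$.

Write $c=c_n(1-\gamma)$ and $R_n=\hat\tau_n(T_n-\theta)$. From $\hat G_n(c-)\le1-\gamma\le\hat G_n(c)$ and the continuity of $K$,

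$$|K(c)-(1-\gamma)|\le\|\hat G_n-K\|=o_P(1).$$

Since $R_n$ converges in law to $K$, the variable $D_n=K(R_n)-K(c)$ converges in law to the uniform distribution on $[\gamma-1,\gamma]$. The coverage statements follow from

$$\{D_n>0\}\subset\{R_n>c\}\subset\{R_n\ge c\}\subset\{D_n\ge0\}.$$

*Part (ii).* Theorem 1 gives $\|G_n-K\|=O_P(\delta_n)$, and A5 gives $\|K_n-K\|=O(\delta_n)$. To bound $\Delta_n$, add (4) and (5) with $u=u_n$, and note that $1_H=O_P(\pi_n(u_n))$ by Markov's inequality.

For the last assertion, use the first inequality in (4) together with

$$|K(e^vx)-K(x)|\le(1+2L|x|)\,|v|,\qquad v=(\alpha-\hat\alpha)\log b.$$

This bound is trivial for $|v|>1$, and otherwise follows from A6 and $|e^v-1|\le2|v|$. ∎

### A.4. Proof of Proposition 1 from section 3.2

Use the blocks of A.2. For the mean over all subsets, $s_n=E[k^{-1}\sum_iZ_{A_i}\mid\underline X_n]$. The $Z_{A_i}$ are i.i.d. and centered, so Jensen's inequality gives $Es_n^2\le C/k\le2Cr_n^2$.

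Given the data, the Monte-Carlo version of $s_n$ has the preceding one as its mean, and its variance is at most $B^{-1}E[Z_{A_1}^2\mid\underline X_n]$. This adds at most $C/B\le Cr_n^2$ to the second moment. ∎
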